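# Privacy Amplification by Iteration with Adaptive Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models trained on sensitive data are usually protected by adding noise to every gradient, and the standard accounting charges for every step. For noisy SGD on smooth convex losses this is wasteful: if only the last iterate is released, the privacy loss stops growing after a burn-in period. Altschuler and Talwar asked whether the same holds with adaptive step sizes. We answer this question for DP-Adam with small steps on regularized convex problems with condition number $\kappa$. The answer is governed by $(1-\beta_2)\sqrt\kappa$. If this quantity is below a constant, then a run of any length is as private as a fixed number of its final steps, and this number has the same order as for noisy SGD. If it exceeds a larger constant, then the last iterate can reveal one record almost with certainty, at step sizes for which noisy SGD reveals almost nothing. Both constants depend only on the ratio of the gradient bound to the noise level.

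## 1 Introduction

**Private optimization.** The usual way to train a model under differential privacy is to perturb each minibatch gradient with Gaussian noise [1, 2]. The run is then analyzed by composition, as if all noisy gradients were published. The resulting privacy parameter grows without bound in the number of iterations $T$, so a privacy budget is also a limit on training time.

**Hidden intermediate states.** Often only the final model is published. Feldman et al. [3] showed that contractive updates can then amplify privacy. Bounds that are uniform in $T$ followed for strongly convex losses [4, 5] and for convex losses on a bounded domain [6]. With step size $\gamma$ and strong convexity $\mu$, noisy SGD pays only for its last $\tilde O(1/(\gamma\mu))$ steps [6]. These results have since been sharpened [7] and extended to some nonconvex and nonsmooth losses [8, 9].

**The role of the preconditioner.** All of these analyses fix the step sizes in advance. Adam [10] instead divides each coordinate by a running estimate of its gradient size, and its private versions are accounted for by composition [11, 12]. There are two obstacles to doing better. The preconditioner remembers past iterates, so two runs do not apply the same contraction. Also, the noise enters the iterate through a nonlinear map that changes the preconditioner itself. Altschuler and Talwar [6] list adaptive step sizes among their open questions.

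We therefore pursue two goals:

- *Prove a last-iterate privacy bound for Adam that does not depend on the length of the run.*
- *Determine how fast the preconditioner may adapt before this bound fails.*

## 2 Contributions and related works

Our contribution has three parts.

- **A time-uniform guarantee for Adam.** If $(1-\beta_2)\sqrt\kappa$ and the step size are small, the horizon $T$ in any composition accountant can be replaced by a fixed window (Theorem 1 and Corollary 2). Momentum, bias correction and every batch size are allowed. To our knowledge, this is the first such guarantee for the standard Adam update.

- **A matching threshold.** If $(1-\beta_2)\sqrt\kappa$ exceeds a constant, the guarantee fails in dimension four. With an extra factor $\log n$, it fails at every polynomially small step size (Theorem 2). Annamalai [13] defeats amplification for SGD by storing a running statistic in the iterate of a nonconvex loss. We also store a count, but all our losses are smooth and strongly convex.

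- **Structure of the mean update.** The bias of Adam was identified by Reddi et al. [14], and its mean update is the Adam vector field of Dereich and Jentzen [15]. We show that below the threshold this field is a diagonal scaling of a strongly monotone operator. We then compare two runs in the norm of a common frozen scaling and charge the effect of adaptation to strong convexity, a technique used in [16, 17]. Those works take $1-\beta_2$ at most proportional to the step size, while our threshold does not involve the step size.

The proofs also use random-walk coupling through a uniform component [18] and perturbed test functions [19].

## 3 Preliminaries, requirements and notations

We consider the regularized problem
$$
\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n\ell_i(x)\Big\},\qquad \ell_i(x)=\phi_i(x)+\frac\mu2\|x\|^2 .
$$

**Assumption 1.** Each $\phi_i$ is convex and $G$-Lipschitz on $\mathbb R^d$, each $\ell_i$ is $L$-smooth, and $\mu>0$. We write $\kappa=L/\mu$.

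A dataset is a list $S=(\phi_1,\dots,\phi_n)$ satisfying Assumption 1. Two datasets are adjacent if they differ in one entry. An algorithm is $(\varepsilon,\delta)$-DP if its output laws satisfy $\mathbb P_S(E)\le e^\varepsilon\mathbb P_{S'}(E)+\delta$ for all adjacent $S,S'$ and all events $E$. Total variation distance is denoted by TV.

**Assumption 2.** The momentum parameters, the stabilizer $\alpha$ and the noise level $\sigma$ satisfy $0\le\beta_1\le\beta_2$, $\ \frac12\le\beta_2<1$ and $0<\alpha\le\sigma$. We write $\lambda=1-\beta_2$.

We measure gradients in units of $\sigma$ and positions in units of $\sigma/L$. This replaces $(G,\alpha,\mu)$ by $(G/\sigma,\alpha/\sigma,1/\kappa)$ and the step size $\eta$ by $\eta L/\sigma$. **Unless stated otherwise, $\sigma=L=1$ from now on.**

The positive constants $c,C$ depend only on $G$. The constants $c',C'$ may also depend on $\beta_1,\beta_2,\alpha$. Their values may change between lines. Products, quotients and roots of vectors are coordinatewise.

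## 4 Preconditioning meets hidden-state privacy

### 4.1 DP-Adam

Let $R=4G/\mu$ and $K=[-R,R]^d$. This box contains the minimizer of every admissible problem in its interior.

> **Algorithm 1 (DP-Adam).** Set $x_0=m_0=v_0=0$. For $t=1,\dots,T$:
>
> 1. Draw a uniform batch $\mathcal B_t$ of size $b$ and $Z_t\sim N(0,I)$.
> 2. Set $g_t=\frac1b\sum_{i\in\mathcal B_t}\nabla\ell_i(x_{t-1})+\sigma Z_t$.
> 3. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 4. Set $u_t=\dfrac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\alpha}$ and $x_t=\Pi_K(x_{t-1}-\eta u_t)$.
>
> Release only $x_T$.

Clipping $\nabla\phi_i$ at level $G$ would have no effect under Assumption 1.

### 4.2 Preconditioning

Put $\psi(v)=1/(\sqrt v+\alpha)$, $\ p_l=(1-\beta_1)\beta_1^l$ and $q_l=\lambda\beta_2^l$. For $x\in K$, let $g_0,g_1,\dots$ be independent noisy gradients at the fixed point $x$. Set $m=\sum_lp_lg_l$ and $v=\sum_lq_lg_l^2$. The mean update $\bar u$, the mean scaling $D$ and the bias $B$ are defined by
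$$
\bar u(x)=\mathbb E[m\,\psi(v)],\qquad D(x)^{-1}=\operatorname{diag}\mathbb E\psi(v),\qquad \bar u(x)=D(x)^{-1}\big(\nabla f(x)+B(x)\big).
$$

**Lemma 1.** *Let Assumptions 1 and 2 hold. For $x,x'\in K$ put $\Delta_f=\langle\nabla f(x)-\nabla f(x'),x-x'\rangle$. Then:*

1. *$cI\preceq D(x)\preceq CI$ and $\|B(x)\|_\infty\le C\lambda$;*
2. *$\|D(x)^{-1}-D(x')^{-1}\|\le C\sqrt{\Delta_f}$ and $\|B(x)-B(x')\|\le C\lambda\sqrt{\Delta_f}$.*

The variation of the bias is controlled by $\sqrt{\Delta_f}$, which can be much smaller than $\|x-x'\|$. This is the origin of the square root in the threshold.

**Corollary 1.** *There is $c_*>0$, depending only on $G$, such that the following hold when $\lambda\sqrt\kappa\le c_*$.*

1. *The operator $A=\nabla f+B$ is $2$-Lipschitz and $(\mu/2)$-strongly monotone on $K$.*
2. *If $|x_j|\ge R/2$, then $A_j(x)$ has the sign of $x_j$. Moreover, $A$ has a zero $\bar x$ with $\|\bar x\|_\infty<R/2$.*
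3. *The function $V(x)=f(x)-f(\bar x)-\langle\nabla f(\bar x),x-\bar x\rangle$ satisfies $\langle\nabla V,\bar u\rangle\ge c\|\nabla V\|^2$ and $\|\bar u\|\le C\|\nabla V\|$ on $K$.*

### 4.3 Privacy analysis

#### 4.3.1 Slow scaling

The main result says that the algorithm forgets its past, including both moment estimates.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$
(1-\beta_2)\sqrt\kappa\le c_*,\qquad \eta\le c'(d\kappa)^{-C_0},
$$
*where $C_0$ is an absolute constant. For $e^{-1/\eta}\le\delta\le\frac12$, put*
$$
\bar T=\Big\lceil\frac{C}{\eta\mu}\log\frac1{\eta\delta}\Big\rceil .
$$
*For $T\ge\bar T$, let $x_T^\circ$ be the output of the run whose state $(x,m,v)$ is reset to zero at time $T-\bar T$. Then $\mathrm{TV}(x_T,x_T^\circ)\le\delta$ for every $n$, every $b$ and every dataset.*

**Corollary 2.** *Under the conditions of Theorem 1, suppose that $\bar T$ adaptively chosen noisy gradient queries (steps 1 and 2) are jointly $(\varepsilon,\delta_0)$-DP. Then Algorithm 1 is $(\varepsilon,\ \delta_0+(1+e^\varepsilon)\delta)$-DP for every $T$.*

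#### 4.3.2 Fast scaling

The condition on $\beta_2$ is necessary up to a constant factor.

**Theorem 2.** *There is $C_*$, depending only on $G$, with the following property. Fix $\beta_1,\beta_2,\alpha$ satisfying Assumption 2 and fix $\rho>0$. Let $b=1$ and $\eta=n^{-\rho}$. Suppose that one of the following holds:*

*(i) $\rho>1$, $\ (1-\beta_2)\sqrt\kappa\ge C_*$ and $d=4$;*

*(ii) $(1-\beta_2)\sqrt\kappa\ge C_*\log n$ and $d=4\lfloor\log_2n\rfloor+4$.*

*Then there are adjacent datasets and a horizon $T$ for which the two laws of $x_T$ have total variation distance $1-o(1)$ as $n\to\infty$. Up to powers of $\log n$, the horizon is at most $n/\eta$ in case (i) and $n^2/\eta$ in case (ii).*

Together, the two theorems give a zero–one law.

**Corollary 3.** *Let $b=1$, $d\ge4$ and $\eta=n^{-\rho}$ with $1<\rho<2$, and fix all other parameters. Then*
$$
\lim_{n\to\infty}\ \sup_T\ \sup_{S,S'\text{ adjacent}}\mathrm{TV}\big(x_T(S),x_T(S')\big)=
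\begin{cases}0,&(1-\beta_2)\sqrt\kappa\le c_*,\\ 1,&(1-\beta_2)\sqrt\kappa\ge C_*.\end{cases}
$$

## 5 Discussion

### 5.1 Interpretation of our results

- **Size of the guarantee.** Return to the original units, and consider the range in which composition gives $\varepsilon=O\big(\frac{G}{n\sigma}\sqrt{T\log(1/\delta)}\big)\le1$ [2, 6]. Corollary 2 replaces $T$ in this bound by
$$\min\Big\{T,\ \frac{C\sigma}{\eta\mu}\log\frac{\sigma}{\eta L\delta}\Big\}.$$
The window does not depend on $d$, $\beta_1$, $\beta_2$ or $\alpha$.

- **Mechanism of failure.** A record with a large gradient coordinate is damped in that coordinate by a relative amount of order $1-\beta_2$. Above the threshold, such reweighting lets the mean dynamics have a stable cycle. One record changes the speed along the cycle by a relative amount of order $1/n$, and the last iterate accumulates this difference.

- **Scope.** Theorem 1 needs a step size that is polynomially small in $d\kappa$, and it gives approximate rather than Rényi privacy. Theorem 2 is asymptotic and uses batch size one. We have not optimized the constants.

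### 5.2 Comparison with the results of [6]

The effective step size of Algorithm 1 is $\gamma\asymp\eta/\sigma$. The window in Theorem 1 therefore has the order $\tilde O(1/(\gamma\mu))$ obtained in [6] for strongly convex noisy SGD. In particular, noisy SGD is in the first case of Corollary 3 for every $\kappa$.

For merely convex losses, [6] obtains a window of order $n/\gamma$ when the diameter and the Lipschitz constant are of order one. Take $\rho<1$ and $\kappa=\Theta(\log^2n)$ in Theorem 2(ii). The diameter and the Lipschitz constant are then polylogarithmic, and such a window would force the privacy loss to vanish. Hence the convex bound does not extend to Adam for any fixed $\beta_2$ allowed by Assumption 2.

## 6 Conclusion

At small step sizes, DP-Adam on regularized convex problems has the privacy amplification of noisy SGD when $1-\beta_2\lesssim\kappa^{-1/2}$, and this threshold is sharp up to constants. It would be interesting to remove the dimension from the step-size condition and to locate the threshold for large batches. Decoupled weight decay and AdaGrad are not covered by our analysis.

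## Appendix A. Basic facts and auxiliary lemmas

On $K$ we have $\|\nabla\ell_i\|_\infty\le5G$. Since $m_t^2\le\beta_1m_{t-1}^2+(1-\beta_1)g_t^2$ and $\beta_1\le\beta_2$, the algorithm preserves the inequality $\lambda m^2\le v$. A *state* is a triple $(x,m,v)$ with $x\in K$ and $\lambda m^2\le v$. From any state, $\|u_t\|_\infty\le C'$, and dropping the bias correction changes each coordinate of $u_t$ by at most $C'\beta_2^t$.

For one coordinate of two runs, put $\mathsf d_t=|m_t-m_t'|+|\sqrt{v_t}-\sqrt{v_t'}|$. The triangle inequality in $\mathbb R^2$ and the bound on $u_t$ give
$$
\mathsf d_t\le\sqrt{\beta_2}\,\mathsf d_{t-1}+2|g_t-g_t'|,\qquad |u_t-u_t'|\le C'\mathsf d_t. \tag{1}
$$

Let $X_t$ be adapted, with $|X_t|\le M$ and $\mathbb E[X_t\mid\mathcal F_{t-\tau}]=0$. Applying Azuma's inequality to each residue class modulo $\tau$ shows that, for every interval $I$,
$$
\mathbb P\Big(\Big|\sum_{t\in I}X_t\Big|>sM\sqrt{\tau|I|}\Big)\le2\tau e^{-s^2/2}. \tag{2}
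$$

**Lemma 2.** *Let $g_k=a_k+Z_k$, where the $Z_k$ are independent standard normal variables, independent of $(a_k)$. Let $p>0$ and $\lceil4p/\lambda\rceil<\tau\le\infty$. Then $R_l=\sum_{k<\tau,\,k\ne l}q_kg_k^2$ satisfies $\mathbb ER_l^{-p}\le C_p$, with $C_p$ depending only on $p$.*

*Proof.* Since $\beta_2\ge4^{-\lambda}$, at least $4p/\lambda$ of the weights in $R_l$ are at least $c_p\lambda$. Also $\mathbb Ee^{-s(a+Z)^2}\le(1+2s)^{-1/2}$ for every real $a$. By Bernoulli's inequality,
$$
\mathbb Ee^{-rR_l}\le(1+2c_p\lambda r)^{-2p/\lambda}\le(1+2c_pr)^{-2p}.
$$
Integrate against $r^{p-1}\,dr/\Gamma(p)$. ∎

## Appendix B. Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Fix a coordinate $j$. Write $W=\mathbb E\psi(v)$ and $\bar g=\mathbb Eg_l$. We have $|\psi^{(p)}(v)|\le v^{-p-1/2}$ for $p=0,1,2$. Lemma 2 gives $W\le C$, and Jensen's inequality gives $W\ge\psi(\mathbb Ev)\ge c$.

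The variable $R_l=v-q_lg_l^2$ is independent of $g_l$. Therefore
$$
\begin{aligned}
WB_j&=\sum_lp_l\,\mathbb E\big[(g_l-\bar g)(\psi(v)-\psi(R_l))\big]\\
&=\sum_lp_lq_l\int_0^1\mathbb E\big[(g_l-\bar g)\,g_l^2\,\psi'(R_l+sq_lg_l^2)\big]\,ds .
\end{aligned} \tag{3}
$$
Every factor has bounded moments of all orders, and $\sum_lp_lq_l\le\lambda$. Hence $|B_j|\le C\lambda$.

For the second claim, generate the gradients at $x$ and $x'$ with the same batches and noise. Let $h_l$ be their difference in coordinate $j$, and put $s_j^2=\mathbb Eh_l^2$. Substitute $g_l+th_l$ for $g_l$, with $t\in[0,1]$. The means given the batches remain bounded by $5G$, so the moment bounds still hold.

Differentiate $W$ and (3) in $t$. Each resulting term contains exactly one factor that is linear in $h$. This factor is bounded by $|h_l|$, by $\mathbb E|h_l|$ or by $2\sum_kq_k|g_k||h_k|$. By Cauchy–Schwarz, the two derivatives are at most $Cs_j$ and $C\lambda s_j$. Thus $W$ changes by at most $Cs_j$ between $x$ and $x'$, and $B_j$ by at most $C\lambda s_j$.

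Finally, each batch loss is convex and $1$-smooth. Cocoercivity of its gradient gives $\sum_js_j^2\le\Delta_f$. ∎

*Proof of Corollary 1.* Strong convexity gives
$$\mu\|x-x'\|^2\le\Delta_f\le\mu^{-1}\|\nabla f(x)-\nabla f(x')\|^2.$$
With Lemma 1, this yields
$$
|\langle B(x)-B(x'),x-x'\rangle|\le Cc_*\Delta_f,\qquad \|B(x)-B(x')\|\le Cc_*\|\nabla f(x)-\nabla f(x')\|. \tag{4}
$$
The first claim follows for small $c_*$.

If $x_j\ge R/2$, then $A_j(x)\ge G-C\lambda>0$. The case $x_j\le-R/2$ is symmetric, and the Poincaré–Miranda theorem provides $\bar x$.

For the third claim, write $\bar u(x)=D(x)^{-1}\big(\nabla V(x)+B(x)-B(\bar x)\big)$. Then use (4) and the bounds on $D$, decreasing $c_*$ if necessary. ∎

## Appendix C. Proofs for slow scaling

In this appendix, $\tilde O$ hides factors $C'(d\kappa\log(1/\eta))^{O(1)}$ with absolute exponents. The step-size condition makes each of the finitely many such factors smaller than $\eta^{-1/20}$. All estimates are uniform in the starting time, which matters only through the bias correction.

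### C.1 Auxiliary lemmas

The first lemma makes two nearby runs meet exactly when the gradients do not depend on the position.

**Lemma 3.** *Consider scalar Adam without projection, driven by $g_t=a_t+Z_t$ with deterministic $|a_t|\le5G$. Let $M\ge1$ be an integer. Start two runs at $(x,m,v)$ and $(x',m',v')$, with $v\le M$. After $3M+2$ steps, the laws of their states are within total variation distance*
$$
C'\Big(\sqrt{|m-m'|+|v-v'|}+\frac{1+|x-x'|/\eta}{\sqrt M}\Big).
$$

*Proof. Matching the moments.* We may assume $|m-m'|+|v-v'|\le1$. After two steps, the moments equal
$$(\beta_1^2m,\ \beta_2^2v)+(\xi,\ c'\xi^2+\xi_\perp^2).$$
Here $\xi=(1-\beta_1)(\beta_1g_1+g_2)$, and the linear form $\xi_\perp$ is obtained by completing the square in $\lambda(\beta_2g_1^2+g_2^2)$. The pair $(\xi,\xi_\perp)$ is Gaussian, with bounded mean and a fixed nonsingular covariance.

The two runs differ by a shift $(h_1,h_2)$ of $(\xi,c'\xi^2+\xi_\perp^2)$. After the bijection $(y_1,y_2)\mapsto(y_1,y_2-c'y_1^2)$, we must compare $(\xi,\xi_\perp^2)$ with
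$$
\big(\xi+h_1,\ \xi_\perp^2+h_2-2c'h_1\xi-c'h_1^2\big).
$$
Given $\xi$, the density of $\xi_\perp^2$ has mass $O(\sqrt s)$ on $[0,2s]$ and variation $O(1/\sqrt s)$ on $[s,\infty)$. Shifting it by $\pm s$ therefore costs $O(\sqrt s)$ in TV. Shifting $\xi$ costs $O(|h_1|)$.

We can thus couple the runs so that their moments agree after two steps, except with probability $C'\sqrt{|h_1|+|h_2|}$. The positions then differ by at most $|x-x'|+C'\eta$. The common second moment is at most $2M$, except with probability $C'/M$.

*Matching the positions.* Split the remaining steps into $M$ blocks of three. The sum of the $v_t$ over these steps is at most $2M/\lambda+\sum_tg_t^2$. Except with probability $C'/M$, at least $M/2$ blocks therefore start with $v\le C'$. Call such blocks good.

For a good block, consider the map
$$(g_1,g_2,g_3)\mapsto(Y,m_3,v_3),\qquad Y=u_1+u_2+u_3 .$$
It is smooth near $(1,0,0)$, and we claim that its Jacobian there is nonsingular. Since $u_3$ is a function of $(m_3,v_3)$, we may replace $Y$ by $u_1+u_2$. At this point, $v_3$ has a nonzero derivative only in $g_1$. The sum $u_1+u_2$ has a nonzero derivative in $g_2$ and does not depend on $g_3$. Finally, $\partial m_3/\partial g_3\neq0$. This proves the claim.

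The starting moments and the bias-correction factors range over a compact set. By the inverse function theorem, the law of $(Y,m_3,v_3)$ dominates $c'$ times the uniform law on some cube of side $c'$.

Generate each good block by first tossing a coin that selects this uniform component. When it is selected, $Y$ contains an independent uniform summand that does not affect any later moment. Except with probability $C'/M$, this happens in at least $c'M$ blocks.

Condition on everything except these summands. Their sum has a unimodal density bounded by $C'/\sqrt M$. Shifting the final position by $\eta h$ thus costs at most $C'|h|/\sqrt M$ in TV. Since the two runs differ only by such a shift, the lemma follows. ∎

**Lemma 4.** *Assume the conditions of Theorem 1, and let $N=\lceil C\log(1/\eta)/(\eta\mu)\rceil$. Start two runs on the same dataset at the same time, from states with $\|v\|_\infty,\|v'\|_\infty\le\eta^{-2}$. After $4N$ steps, the laws of their states are within total variation distance $\eta^{1/5}$.*

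*Proof.* Count time from the start, and use the same batches and noise for the first $3N$ steps. Note that $N=\tilde O(1/\eta)$. Choose $\tau=\tilde O(1)$ with $\beta_2^{\tau/2}\le\eta^2$.

Except with probability $\eta$, all noise coordinates in these steps are at most $\log(1/\eta)$ in absolute value. On this event the second moments remain at most $\eta^{-2}$, and they are $\tilde O(1)$ after time $\tau$.

*Step 1: averaging.* During $\tau$ steps the position moves by $\tilde O(\eta)$. Compare the run with a stationary sequence of gradients at $x_{t-\tau}$ that uses the same last $\tau$ batches and noise vectors. If $\|v_{t-\tau}\|_\infty\le\eta^{-2}$, then (1) and Lemma 1 give
$$
\mathbb E[u_t\mid\mathcal F_{t-\tau}]=\bar u(x_{t-\tau})+\tilde O(\eta)=\bar u(x_{t-1})+\tilde O(\eta). \tag{5}
$$
Apply (2) to the coordinates of $X_t=u_t-\mathbb E[u_t\mid\mathcal F_{t-\tau}]$. Except with probability $O(\eta)$, for all $t\le3N$,
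$$
\Big\|\eta\sum_{s\le t}\big(u_s-\bar u(x_{s-1})\big)\Big\|\le E,\qquad E=\tilde O(\sqrt\eta). \tag{6}
$$

*Step 2: the projection.* Suppose that coordinate $j$ is projected to $R$ at time $t$. Let $[s,t]$ be the longest interval ending at $t$ on which this coordinate is at least $R/2$. There $\bar u_j\ge0$ by Corollary 1. By (6), the total correction made by the projection during $(s,t]$ is at most $x_{s,j}+2E-R$.

If $s>0$, then $x_{s,j}\le R/2+C'\eta$ and this bound is negative, which is impossible. So $s=0$, and the total correction is at most $2E$. The lower face is symmetric. Consequently,
$$
x_t=y_t+e_t,\qquad y_{t+1}=y_t-\eta\bar u(x_t),\qquad y_0=x_0,\qquad \|e_t\|=\tilde O(\sqrt\eta).
$$

*Step 3: localization.* The function $V$ is $1$-smooth and $\mu$-strongly convex. In particular, $\|\nabla V(x_t)\|^2\ge\mu V(y_t)-\|e_t\|^2$. By Corollary 1 and Young's inequality,
$$
V(y_{t+1})\le V(y_t)-c\eta\|\nabla V(x_t)\|^2+C\eta\|e_t\|^2\le(1-c\eta\mu)V(y_t)+\tilde O(\eta^2).
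$$
Choose the constant in $N$ so that $(1-c\eta\mu)^N\le\eta$, both here and in Step 4. Since $V(y_0)=\tilde O(1)$, both runs satisfy
$$
\|x_t-\bar x\|=\tilde O(\sqrt\eta)\qquad(N\le t\le3N). \tag{7}
$$
The projection is inactive during this period.

*Step 4: contraction in the frozen norm.* Let $\Delta_t=x_t-x_t'$ and $\bar D=D(\bar x)$. Suppose that (7) and the second-moment bounds hold at time $t-\tau$. Then (1) gives $\|u_t-u_t'\|=\tilde O(\sqrt\eta)$, whatever the following batches and noise are.

Multiply $X_t-X_t'$ by the indicator of this $\mathcal F_{t-\tau}$-measurable event and apply (2). Except with probability $\eta$, all partial sums on $(2N,3N]$ are $\tilde O(1)$.

By Lemma 1 and (7), we also have $\bar u(x_t)=\bar D^{-1}A(x_t)+\tilde O(\eta)$. Together with (5), this shows that on $[2N,3N]$,
$$
\Delta_t=w_t+\tilde O(\eta),\qquad w_{t+1}=w_t-\eta\bar D^{-1}\big(A(x_t)-A(x_t')\big),\qquad w_{2N}=\Delta_{2N}.
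$$
Write $\|w\|_{\bar D}^2=\langle w,\bar Dw\rangle$. The first claim of Corollary 1 gives
$$
\begin{aligned}
\|w_{t+1}\|_{\bar D}^2&\le\|w_t\|_{\bar D}^2-\eta\mu\|\Delta_t\|^2+\tilde O(\eta^2)\|\Delta_t\|+C\eta^2\|\Delta_t\|^2\\
&\le(1-c\eta\mu)\|w_t\|_{\bar D}^2+\tilde O(\eta^3).
\end{aligned}
$$
Hence $\|\Delta_{3N}\|=\tilde O(\eta)$. By (1) and (7), the moments of the two runs at time $3N$ differ by $\tilde O(\sqrt\eta)$.

*Step 5: meeting.* Condition on these two states, and let $M=\lceil\eta^{-1/2}\rceil$. During the next $3M+2\le N$ steps, both runs surely stay within $\tilde O(\sqrt\eta)$ of $\bar x$.

In each run, evaluate the gradients at $\bar x$ instead. The relative entropy between the original and modified sequences of batches and gradients is $\tilde O(M\eta)$. By Pinsker's inequality, the modification costs $\tilde O(\eta^{1/4})$ in TV.

Given the batches, the coordinates of a modified run are independent. Lemma 3, summed over coordinates, bounds the distance between the two modified runs by $\tilde O(\eta^{1/4})$. Adding all errors gives $\tilde O(\eta^{1/4})\le\eta^{1/5}$. Further steps cannot increase this distance. ∎

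### C.2 Proof of Theorem 1

Each coordinate of $v_t$ is a convex combination of zero and squared gradients. Since $\mathbb Ee^{g_{t,j}^2/4}\le C$, Jensen's and Markov's inequalities give
$$
\mathbb P(\|v_t\|_\infty>\eta^{-2})\le Cd\,e^{-\eta^{-2}/4}
$$
at every time, for both the original and the reset run.

Starting at time $T-\bar T$, use $k=\lceil5\log(2/\delta)/\log(1/\eta)\rceil$ rounds of length $4N$. They fit into $\bar T$ steps if the constant in $\bar T$ is large enough. Couple the runs maximally in each round, and keep them equal once they meet. By Lemma 4, they fail to meet with probability at most
$$
\eta^{k/5}+2kCd\,e^{-\eta^{-2}/4}\le\delta,
$$
where we used $\delta\ge e^{-1/\eta}$ and the step-size condition. ∎

### C.3 Proof of Corollary 2

For $T\le\bar T$, the output is a function of at most $\bar T$ queries. For $T>\bar T$, the same is true of $x_T^\circ$. Applying Theorem 1 to both datasets gives
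$$
\mathbb P_S(x_T\in E)\le e^\varepsilon\,\mathbb P_{S'}(x_T^\circ\in E)+\delta_0+\delta\le e^\varepsilon\,\mathbb P_{S'}(x_T\in E)+\delta_0+(1+e^\varepsilon)\delta .\qquad∎
$$

## Appendix D. Proofs for fast scaling

Let $k=0$ in case (i) and $k=\lfloor\log_2n\rfloor$ in case (ii), so that $d=4(k+1)$. Put
$$
\zeta=\max\{1/n,\ n\eta/2^k\}^{1/3},\qquad h=\eta/\zeta .
$$
Then $\zeta$ is polynomially small in $n$, $\ h\le\zeta^2$ and $1/n\le\zeta^3$.

Here $\tilde O$ hides powers of $\log n$ and constants that depend on the fixed parameters and on the order of a derivative. We write $X\lesssim Y$ for $X=\tilde O(Y)$.

Let $\tau$ be a sufficiently large multiple of $\log n$. For a window $s=(g_0,\dots,g_{\tau-1})$, listed from the most recent gradient, define the truncated update
$$
U(s)=\Big(\sum_{l<\tau}p_lg_l\Big)\,\psi\Big(\sum_{l<\tau}q_lg_l^2\Big).
$$

### D.1 Auxiliary lemmas

**Response to one gradient.** Let $a=\min\{G/2,1\}$. Consider scalar gradients $g_l=a_l+Z_l$. The $a_l$ are independent, equal to $\pm a$ with probability $1/(2d)$ each, and zero otherwise. Let $\Phi(t)$ be the sum over $l$ of the value of $\mathbb EU(s)$ obtained when $a_l$ is replaced by $t$. Put $w_0=\Phi'(0)$ and $w_1=\Phi'(0)-\Phi'(a)$.

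**Lemma 5.** *The function $\Phi$ is odd, and $c\lambda\le w_1\le w_0\le C$.*

*Proof.* The remaining gradients are symmetric, so
$$\Phi(t)=\sum_lp_l\,\mathbb E\big[(t+Z)\,\psi(R_l+q_l(t+Z)^2)\big].$$
The function $\psi$ is completely monotone, being $1/(\cdot+\alpha)$ composed with a Bernstein function. Thus $\psi(v)=\int e^{-rv}\pi(dr)$ for a positive measure $\pi$. Gaussian integration gives
$$
\Phi(t)=t\sum_lp_l\int\frac{\mathbb Ee^{-rR_l}}{(1+2rq_l)^{3/2}}\,e^{-\vartheta t^2}\,\pi(dr),\qquad \vartheta=\frac{rq_l}{1+2rq_l}<\frac12 .
$$
Hence $\Phi$ is odd and $\Phi'(a)\ge0$. By Lemma 2, $w_0\le\sum_lp_l\mathbb E\psi(R_l)\le C$.

For the lower bound, use the three inequalities
$$1-(1-2\vartheta a^2)e^{-\vartheta a^2}\ge2\vartheta a^2,\qquad \mathbb Ee^{-rR_l}\ge e^{-2r},\qquad (1+2rq_l)^{-5/2}\ge e^{-5r}.$$
They give $w_1\ge2a^2|\psi'(7)|\sum_{l<\tau}p_lq_l$. Since $\beta_1\le\beta_2$, the last sum is at least $\lambda/4$ for large $\tau$. ∎

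**A long cycle.** Identify $\mathbb R^{d/2}$ with $\mathbb C^{k+1}$. For $\theta\in\mathbb R$ and $\xi\in\mathbb R\times\mathbb C^k$ with $\|\xi\|<1$, define
$$
Y(\theta,\xi)=\frac1{4\sqrt{k+1}}\Big(\exp(\mathrm i2^{-l}\theta+\xi_l)\Big)_{l=0}^k .
$$

**Lemma 6.** *The point $Y(\theta,\xi)$ determines $\xi$, and it determines $\theta$ modulo $2\pi2^k$. There is a smooth field $H$ on $\mathbb R^{d/2}$, with all derivatives $\tilde O(1)$, that acts as $(\dot\theta,\dot\xi)=(1,-\xi)$ where $\|\xi\|\le\frac12$.*

*Proof.* Suppose $Y(\theta,\xi)=Y(\theta',\xi')$. Coordinate zero gives $\xi_0=\xi_0'$ and $\theta-\theta'\in2\pi\mathbb Z$. If $\theta-\theta'\in2\pi2^{l-1}\mathbb Z$, then coordinate $l$ gives $\exp(\xi_l-\xi_l')=\pm1$. As $|\xi_l-\xi_l'|<\pi$, we get $\xi_l=\xi_l'$ and $\theta-\theta'\in2\pi2^l\mathbb Z$. Induction proves the first claim.

The local inverses of $Y$ are linear in the logarithms of its coordinates, so their derivatives are $\tilde O(1)$. Push $(1,-\xi)$ forward by $Y$, and multiply by a smooth cutoff in $\|\xi\|^2$. ∎

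Write $z=(z',z'')\in\mathbb R^{d/2}\times\mathbb R^{d/2}$. We use the orthonormal coordinates $y=(z'+z'')/\sqrt2$ and $r=(z'-z'')/\sqrt2$. Let $z_0$ be the point with $y=Y(0,0)$ and $r=0$. We follow the algorithm in the variable $z=z_0+x/\zeta$, in which the step size is $h$.

**Lemma 7.** *There are datasets $S_0,\dots,S_n$, with consecutive ones adjacent, that have the following properties on $\|z\|\le1$. The gradients of all records have $z$-derivatives $\tilde O(1)$. The mean $\bar U_j(z)$ of $U$ over independent gradients drawn from $S_j$ at $z$ satisfies, together with its derivatives,*
$$
-\bar U_j(z)=\Lambda_j\big(H(y),\,-\gamma_jr\big)+\tilde O(\zeta^2). \tag{8}
$$
*Here $\Lambda_j=(1+j/n)\Lambda_0$, $\ \zeta\lesssim\Lambda_0\lesssim\zeta$ and $1\le\gamma_j\lesssim1$.*

*Proof.* Let $J_i=w_0I-w_1\mathbf e_i\mathbf e_i^\top$ and $\omega=dw_0/w_1-1$. By Lemma 5, $3\le\omega\le Cd/\lambda$. Set $\varsigma_i=1$ on the first half of the coordinates of $z$ and $\varsigma_i=-1$ on the second half. Then
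$$
\sum_iJ_i=w_1\omega I,\qquad \sum_i\varsigma_iJ_i=-w_1\operatorname{diag}(\varsigma),\qquad \nabla_z\langle y,r\rangle=\operatorname{diag}(\varsigma)z .
$$

*Quadratics whose drift vanishes at $r=0$.* Define
$$Q_i=\tfrac12\|y\|^2+\varsigma_i\omega\langle y,r\rangle+(\omega^2+\tfrac12)\|r\|^2.$$
Its Hessian has eigenvalues in $[\frac12,\ 2\omega^2+2]$. The identities above give
$$\sum_iJ_i\nabla Q_i=2w_1\omega^3\,(0,r).$$

*Adding the cycle.* Choose smooth compactly supported functions $F_i$ such that $(\partial F_i/\partial z_i)_i$ equals the field $(H(y),0)$ on the unit ball. To do so, integrate the $i$-th component of the field in $z_i$ and apply a cutoff. Put
$$\Xi_i=F_i-\frac{w_0}{w_1\omega}\sum_lF_l .$$
Then $\sum_iJ_i\nabla\Xi_i=-w_1(H,0)$ on the unit ball.

Choose $\nu\le1$, with $1/\nu\lesssim1$, such that $\|\nu\nabla^2\Xi_i\|\le\frac18$ everywhere. For $\varrho\in[1,2]$, define
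$$\Psi_i^\varrho=\frac{Q_i+\varrho\nu\,\Xi_i}{3\omega^2}.$$
Its Hessian lies between $I/(12\omega^2)$ and $I$. For large $C_*$, the hypothesis of Theorem 2 gives $\mu\le1/(12\omega^2)$.

*The records.* The function $\zeta^2\Psi_i^\varrho(z_0+x/\zeta)-\frac\mu2\|x\|^2$ is convex and $(1-\mu)$-smooth. Its gradient is $\tilde O(\zeta)$ on $\|z\|\le1$. Its infimal convolution with $\frac G2\|\cdot\|$ is convex, $(1-\mu)$-smooth and $(G/2)$-Lipschitz, and agrees with it on that set.

Add $\pm ax_i$ to this convolution to obtain a record $\phi$ of type $(i,\pm)$ and speed $\varrho$. It satisfies Assumption 1. On $\|z\|\le1$, its loss has gradient
$$\pm a\mathbf e_i+\zeta\nabla\Psi_i^\varrho(z).$$
In $S_j$, the records cycle through the $2d$ types. The first $j$ records have speed $2$, and the rest have speed $1$.

*The mean update.* Averaging the bounded function $U$ over the Gaussian noise gives a smooth function of the $\tau$ record gradients, with all derivatives $\tilde O(1)$. At a cost of $\tilde O(1/n)$, we may take the type to be uniform and the speed to be independent of it, with mean $1+j/n$.

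Expand in $\zeta$. The constant term vanishes by symmetry. A record of type $(i,\pm)$ has total response $\Phi'(a)$ in coordinate $i$ and $\Phi'(0)$ in the other coordinates, so its response matrix is $J_i$. Hence
$$
\bar U_j=\frac\zeta d\sum_iJ_i\nabla\Psi_i^{1+j/n}+\tilde O(\zeta^2).
$$
This is (8) with $\Lambda_0=\zeta w_1\nu/(3d\omega^2)$ and $\gamma_j=2\omega^3/((1+j/n)\nu)$. ∎

**A corrected phase.** The error in (8) is much larger than the effect of one record. We therefore correct the angle $\theta$ to high order.

Fix $j$ and omit it from the notation. Consider the truncated chain $z_t=z_{t-1}-hU(s_t)$, where $s_t$ holds the last $\tau$ gradients. Let
$$\mathcal E=\|\xi\|^2+\|r\|^2,\qquad \mathcal T_\varrho=\{(\theta,\xi,r):\theta\in\mathbb R,\ \mathcal E\le\varrho^2\}.$$
The angle is not reduced modulo its period. Steps of size $\tilde O(h)$ lift uniquely to these tubes.

For a function $\varphi(z,s)$, let $\|\varphi\|_m$ be the supremum of its $z$-derivatives of order at most $m$. Let $\bar\varphi(z)$ be its mean over $\tau$ independent gradients at $z$. Define
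$$
P\varphi(z,s)=\mathbb E[\varphi(z_{t+\tau},s_{t+\tau})\mid z_t=z,\ s_t=s],\qquad \mathcal D\Theta(z,s)=\frac{\Theta(z)-\Theta(z+hU(s))}h .
$$
Thus $\Theta(z_t)-\Theta(z_{t-1})=h\,\mathcal D\Theta(z_t,s_t)$. Also put
$$\mathcal L=\partial_\theta-\langle\xi,\partial_\xi\rangle-\gamma\langle r,\partial_r\rangle.$$

Each use of $P$ or $\mathcal D$ shrinks the tube of definition by $\tilde O(h)$. We start on $\mathcal T_{1/2}$ and use them a bounded number of times, so all functions below are defined on $\mathcal T_{1/3}$.

**Lemma 8.** *For every smooth $\Theta$ and every fixed $m$,*
$$
\|P\mathcal D\Theta-\Lambda\mathcal L\Theta\|_m\lesssim\zeta\Lambda\|\nabla\Theta\|_{m+1}. \tag{9}
$$
*Moreover, there are functions $\Theta(z)$ and $\chi(z,s)$ with $\Theta(0,0,0)=0$, $\ \|\nabla(\Theta-\theta)\|_0\lesssim\zeta$, $\ \|\chi\|_0\lesssim1$ and*
$$
\mathcal D\Theta=\Lambda\big(1+O(n^{-3})\big)-(\chi-P\chi). \tag{10}
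$$

*Proof.* Write $P\varphi$ as an integral over the next $\tau$ gradients. Given these gradients and $s$, the intermediate positions are $z-hw_t$, where $w_t=\tilde O(1)$ depends on neither $z$ nor $h$. Given the sampled records, the integrand is $\varphi(z-hw_\tau,\cdot)$ times a product of Gaussian densities with means evaluated at the points $z-hw_{t-1}$.

Differentiating this product in $(z,h)$ multiplies it by a polynomial in independent standard normal variables, with coefficients $\tilde O(1)$. At $h=0$ the integral equals $\bar\varphi(z)$. It follows that
$$
\|P\varphi\|_m+\|\bar\varphi\|_m\lesssim\|\varphi\|_m,\qquad \|P\varphi-\bar\varphi\|_m\lesssim h\|\varphi\|_{m+1}. \tag{11}
$$
Taylor's formula gives $\|\mathcal D\Theta+\langle\nabla\Theta,U\rangle\|_m\lesssim h\|\nabla\Theta\|_{m+1}$. Combining this with (8), (11) and $h\le\zeta^2\lesssim\zeta\Lambda$ proves (9).

For a function $\varphi$ of the position alone, define
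$$
\mathcal I\varphi=\int_0^\theta\varphi(t,0,0)\,dt-\int_0^\infty\big[\varphi(\theta+t,e^{-t}\xi,e^{-\gamma t}r)-\varphi(\theta+t,0,0)\big]\,dt .
$$
Then $\mathcal L\mathcal I\varphi=\varphi$. The derivatives of order $m+1$ of the second integrand are $\lesssim e^{-t}\|\varphi\|_{m+2}$. Hence $\|\nabla\mathcal I\varphi\|_m\lesssim\|\varphi\|_{m+2}$.

Starting from $\varphi_0=1$, set
$$
\Theta_l=\mathcal I\bar\varphi_l,\qquad \varphi_{l+1}=P\big(\varphi_l-\Lambda^{-1}\mathcal D\Theta_l\big).
$$
Since $\mathcal L\Theta_l=\bar\varphi_l$, estimates (9) and (11) give $\|\varphi_{l+1}\|_m\lesssim\zeta\|\varphi_l\|_{m+3}$. Thus $\|\varphi_l\|_m\lesssim\zeta^l$ for all fixed $l$ and $m$.

Choose a constant $l_*$ such that $\|\varphi_{l_*}\|_0\le n^{-3}$ for large $n$, and put
$$
\Theta=\sum_{l<l_*}\Theta_l,\qquad \chi=\sum_{l<l_*}(\Lambda\varphi_l-\mathcal D\Theta_l).
$$
Telescoping gives $\chi-P\chi=\Lambda(1-\varphi_{l_*})-\mathcal D\Theta$, which is (10). The stated bounds follow because $\Theta_0=\theta$. ∎

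### D.2 Proof of Theorem 2

Let $T_{\max}=\lceil2^{k+1}n/(h\Lambda_0)\rceil=\tilde O(2^kn/\eta)$. Fix $j$, and start the truncated chain at time $\tau$ from the position and gradients of the actual run. Its starting point is within $\tilde O(h)$ of $z_0$. Let $t_*$ be its first exit time from $\mathcal T_{1/4}$.

*Fluctuations.* For $\varphi\in\{\chi,\mathcal D\mathcal E\}$, apply (2) to
$$\mathbf 1_{\{t\le t_*\}}\big(\varphi(z_{t+\tau},s_{t+\tau})-P\varphi(z_t,s_t)\big).$$
Shifting a summation interval by $\tau$ costs $\tilde O(1)$. By a union bound, with probability $1-o(1)$, all intervals $I\subset(\tau,\min\{t_*,T_{\max}\}]$ satisfy
$$
\Big|\sum_{t\in I}(\varphi-P\varphi)(z_t,s_t)\Big|\lesssim\sqrt{|I|}. \tag{12}
$$

*Confinement.* By (9), $P\mathcal D\mathcal E\le\Lambda(-2\mathcal E+\tilde O(\zeta))$. Suppose $t_*\le T_{\max}$. Let $I$ be the longest interval ending at $t_*$ on which $\mathcal E>1/64$. Over $I$, the function $\mathcal E$ increases by at least $3/64$. By (12), however, its increase is at most
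$$
-\frac{h\Lambda|I|}{64}+\tilde O\big(h\sqrt{|I|}\big)\le\tilde O(h/\Lambda)=o(1).
$$
This contradiction shows that $t_*>T_{\max}$.

*Concentration of the angle.* Define $c_j(t)$ by $\Theta(c_j(t),0,0)=h\Lambda_jt$. This is well defined because $\partial_\theta\Theta=1+o(1)$ uniformly. The choice of $\zeta$ gives
$$h^2T_{\max}\lesssim2^kn\eta/\zeta^2\le4^k\zeta .$$
Sum (10) and use (12) and $\|\nabla(\Theta-\theta)\|_0\lesssim\zeta$. With probability $1-o(1)$,
$$
\theta(z_t)=c_j(t)+o(2^k)\qquad(\tau\le t\le T_{\max}). \tag{13}
$$
All these estimates are uniform in $j$.

*Return to Algorithm 1.* Use the same records in the actual and truncated runs, and couple their gradients maximally at each step. With probability $1-o(1)$, all gradients up to time $T_{\max}$ have norm at most $n$.

While the gradients agree and the truncated chain is in the tube, the projection is inactive. By (1), the positions then differ by at most $\tilde O(nT_{\max}\beta_2^{\tau/2})$. Our choice of $\tau$ makes this smaller than $1/(nT_{\max})$. The coupling therefore fails with probability $o(1)$, and (13) holds for Algorithm 1 as well.

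*Choice of the adjacent pair.* Since $\Lambda_n=2\Lambda_0$, we have $c_n(t)-c_0(t)\ge(1-o(1))h\Lambda_0t$. At time $T_{\max}$, some gap $c_{j+1}-c_j$ is therefore at least $2^k$.

Let $T$ be the first time at which some gap reaches $2^k$, and fix a corresponding $j$. Each $c_j$ moves by $\tilde O(h)$ per step. Hence $T>\tau$ and
$$
2^k\le c_{j+1}(T)-c_j(T)\le2^{k+1}.
$$
By Lemma 6, the released point determines the angle modulo $2\pi2^k$. Consider the event that this point lies in the tube and its angle is within $2^k/4$ of $c_j(T)$ on that circle. By (13), the event has probability $1-o(1)$ under $S_j$ and $o(1)$ under $S_{j+1}$. ∎

### D.3 Proof of Corollary 3

The second case is Theorem 2(i). For $d>4$, let the functions $\phi_i$ ignore the extra coordinates, which do not affect the first four.

For the first case, one query on adjacent datasets has densities $(1-\frac1n)\mathsf M+\frac1n\mathsf N_1$ and $(1-\frac1n)\mathsf M+\frac1n\mathsf N_2$. Here $\mathsf N_1$, $\mathsf N_2$ and the components of the mixture $\mathsf M$ are unit-covariance Gaussians whose means are within $2G$ of each other. The $\chi^2$ divergence is at most
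$$\frac2{n^2}\int\frac{(\mathsf N_1-\mathsf N_2)^2}{\mathsf M}\le\frac C{n^2},$$
by Jensen's inequality applied to $1/\mathsf M$.

Take $\delta=1/n$ in Theorem 1, so that $\bar T=O(n^\rho\log n)$. The chain rule for relative entropy and Pinsker's inequality bound the distance between the two outputs by $C\sqrt{\bar T}/n+2/n$, uniformly in $T$. This tends to zero because $\rho<2$. ∎
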